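# Learning Every Boolean Function with About $2^{N/2}$ Rectified Wires

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rectified wire network has fixed positive weights and learns by raising the biases on its edges. Elser, Schmidt and Yedidia showed that their sequential deactivation algorithm (SDA) learns every Boolean function of $N$ variables on a network with $(N+2)2^N$ edges. We show that $O(\sqrt N\,2^{N/2})$ edges suffice and that $2^{N/2-1}$ are necessary. Training starts from zero biases, the data may come in any order, and no input is misclassified twice. We determine the dependence on depth up to factors polynomial in $N$. For sparse functions learned on random networks, we determine the size up to a constant factor over a wide range of sparsities. The main tool is a convex circuit that reads a long word from just two biases, and whose gradient appends new letters to the word. Our networks do not depend on the target function, but they have designed weights, are not layered, and use exact arithmetic.

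---

A punched card can learn any Boolean function. It needs a position for each of the $2^N$ inputs, and a hole is made wherever the function is found to be true. No hole ever has to be filled in again, but the card is as large as the truth table.

The rectified wire networks of Elser et al. (2019) learn in a similarly irreversible way, since their parameters can only increase. The general learning theorem proved for them, on *clause learning*, is close in spirit to the punched card. It uses one hidden layer, with a node for each input and $(N+2)2^N$ edges in all. In the experiments of that paper the best results were obtained in a limit where the network is effectively shallow, and the authors ask whether other architectures can make use of depth during training. We determine, up to a factor $O(\sqrt N)$, how far depth can reduce the size in their theorem.

For ordinary ReLU networks, depth is known to give a quadratic saving in *representation*. One packs many bits into a real parameter and extracts them layer by layer (Bartlett et al., 1998, 2019). In this way Vardi et al. (2022) fit $n$ separated points with about $\sqrt n$ parameters, and Yang and Yang (2026) refine the dependence on width and depth. These parameters are computed from the entire data set, and Vardi et al. leave open whether training can find them. Gradient descent can be programmed to record data (Abbe and Sandon, 2020; Abbe et al., 2021), but those constructions use a designed initialization and at least one parameter per recorded bit.

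Rectified wires present two further obstacles. The first is that node values are convex in the biases. Along a line in bias space each edge switches at most twice, so the sawtooth functions (Telgarsky, 2016) used to extract bits are unavailable. Networks with positive weights cannot even approximate the maximum of two numbers (Bakaev et al., 2025). The second is that the storage is write-once, in the sense of Rivest and Shamir (1982). Each new item must be inserted by a gradient step that raises biases, without harm to the many items already held in those same biases.

Our results, all in exact arithmetic and with designed weights, are as follows.

- One network with $O(\sqrt N\,2^{N/2})$ edges, trained by SDA from zero biases, learns every Boolean function in every data order. No network with fewer than $2^{N/2-1}$ edges can even represent them all.
- For representation alone, the optimal number of edges is $\Theta(2^{N/2})$.
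- At depth $L$, where $C\log N\le L\le 2^{N/2}$ for an absolute constant $C$, learning all functions takes between $\Omega(2^N/(NL))$ and $O(2^N\log L/L)$ edges.
- For functions with at most $S$ ones, where $N^4\le S\le 2^{(1-\epsilon)N}$ with $\epsilon>0$ fixed, the optimal size of a randomly drawn network is $\Theta(\sqrt{SN})$.

The lower bounds are standard counting arguments. The new part is the construction, in Sections 3–5.

## 1. Networks and circuits

Write $(x)_+=\max(0,x)$ and $\bar z=1-z$. Logarithms are binary, and $N\ge2$. We first recall the model and Algorithm 2 of Elser et al. (2019), for two classes.

**Definition 1.1.** A *rectified wire network* is a directed acyclic graph with edge set $E$, fixed node weights $w_j>0$ and edge biases $b_{i\to j}$. It computes
$$y_{i\to j}=(x_i-b_{i\to j})_+,\qquad x_j=w_j\sum_{i\to j}y_{i\to j}.$$
Its $2N$ input nodes hold the literals $z_i,\bar z_i$ of $z\in\{0,1\}^N$, and each has a path to both outputs $x_0,x_1$. The network *predicts* $c$ when $x_c<x_{1-c}$. An edge is *active* when its output $y$ is positive. The *depth* is the number of edges on a longest path.

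**Definition 1.2.** Given an input $z$ of class $c$, *SDA* repeats the following step while $x_c>0$ and $c$ is not predicted. It moves the biases along $-\nabla_b x_c$, computed on the active edges, until some active edge becomes inactive. We call that moment an *event*. After the last step, the bias of each inactive edge $i\to j$ is reset to the larger of $x_i$ and its value before the item was presented.

The reset leaves every bias between its values at the start and at the end of the steps.

**Definition 1.3.** A network *represents* $f$ if, for some biases, it predicts $f(z)$ for every $z$. It *learns* $f$ if SDA, started from zero biases, reaches such biases on every sequence of items $(z,f(z))$ in which each input occurs infinitely often.

We design our networks in a more convenient language. A *positive circuit* is an acyclic list of units, whose sources are the literals and a vector $m$ of real *memory variables*. The *argument* of a unit is a real constant plus a combination, with positive coefficients, of sources and earlier units. An *affine unit* outputs its argument, and a *rectifier* outputs the positive part of its argument. The size of the circuit counts units and coefficients.

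For a unit $F$, we compute the gradient $\nabla F$ with respect to $m$ by replacing each rectifier of positive argument with the identity, and every other rectifier with zero. Both replacements lie below $(\cdot)_+$, so
$$F(m')\ge F(m)+\nabla F(m)\cdot(m'-m).\tag{1}$$
The gradient used by SDA satisfies the same inequality in the biases. The *descent* of $F$ is the motion $\dot m=-\nabla F(m)$. During a descent all values are non-increasing and rectifiers only switch off, so the path has finitely many straight pieces.

Positive circuits can do logic, as in Theorem 1.1 of Elser et al. (2019). Each Boolean value is carried together with its complement, which makes negation free. For a binary gate we form the four conjunctions of its possibly negated inputs by
$$2\,(x+y-\tfrac32)_+,\tag{2}$$
and obtain the gate's value and its complement as sums of these. On Boolean values the argument in (2) is never zero.

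## 2. Counting bounds

The following arguments are those of Goldberg and Jerrum (1995) and Bartlett et al. (1998). They are especially short here because only biases vary.

**Theorem 2.1.** *A network with edge set $E$ represents at most $2^{4|E|^2}$ Boolean functions. If it has depth $L$ and represents all functions of $N$ variables, then*
$$|E|\ge 2^{N/2-1}\qquad\text{and}\qquad |E|\ge \frac{2^N}{(L+1)(2N+2)}.$$

*Proof.* A list of $k$ affine functions on $\mathbb R^d$ has at most $(2k+1)^d$ sign vectors in $\{-,0,+\}^k$. Indeed, the maximum number $Q(k,d)$ satisfies $Q(k,d)\le Q(k-1,d)+2Q(k-1,d-1)$, with $Q(0,d)=Q(k,0)=1$.

Fix an input and a candidate set of active edges. The differences $x_i-b_{i\to j}$ and $x_0-x_1$ then become affine in $b$. Over all choices we obtain $k=2^{N+|E|}(|E|+1)$ affine functions. Their signs determine, for each input, the true active set (in topological order) and hence the prediction. Since $|E|\ge2N$, we have $2k+1\le2^{4|E|}$. This proves the count and the first inequality.

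For the second, group the edges by the length of the longest path that ends with them. Once the activity of the earlier groups is fixed on all inputs, the differences in the next group are at most $2^N|E|$ affine functions of $b$. A last stage compares the outputs. So at most $(2^{N+1}|E|+1)^{(L+1)|E|}$ functions are represented. We may assume $|E|\le2^N$, and taking logarithms gives $2^N\le(L+1)|E|(2N+2)$. ∎

In particular, clause learning is within a factor $O(N^2)$ of optimal among networks of constant depth.

## 3. Folded tapes

Although a positive circuit has few linear pieces on a line, it can fold the plane. The map
$$(u,v)\mapsto\big(u+v,\ (u)_++(v)_+\big)$$
is injective on each of the quadrants $u<0<v$ and $v<0<u$, and sends both to the same region. We store one bit in the choice of quadrant, and the remaining bits in the image point. We normalize the map so that the gradients of its two coordinates have equal length. The angle between them is then halved by each fold, as in the polygon construction of Ben-Tal and Nemirovski (2001). This symmetry makes a descent through the folds behave in the same way whatever bits they hold.

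Fix a length $n$. Starting from $\kappa_1=0$, $g_{n+1}=0$ and $h_1=1$, define for $1\le\ell\le n$
$$\gamma_\ell=\sqrt{2+2\kappa_\ell},\qquad \kappa_{\ell+1}=\frac{\gamma_\ell}{2},\qquad g_\ell=\Big(1+\frac1{\gamma_\ell}\Big)(1+g_{\ell+1}),$$
$$\delta_\ell=\frac{(1-\kappa_\ell)\,h_\ell}{1+(1+\kappa_\ell)g_\ell},\qquad h_{\ell+1}=\frac{\delta_\ell}{8}.$$
Then $0\le\kappa_\ell<1$, $\ 1<\gamma_\ell<2$ and $0<\delta_\ell\le h_\ell/2$.

**Definition 3.1.** The *tape* on two variables $(u_1,v_1)$ is the sequence of *cells* $(u_\ell,v_\ell)$ given by
$$u_{\ell+1}=\frac{u_\ell+v_\ell-\delta_\ell}{\gamma_\ell}+\frac{\delta_\ell}2,\qquad v_{\ell+1}=(u_\ell)_++(v_\ell)_+-\frac{\delta_\ell}2.\tag{3}$$
Its *potential*, for control bits $s_1,\dots,s_n$, is
$$\Psi=\sum_{\ell=1}^n\Big[(u_\ell+h_\ell s_\ell-3h_\ell)_++(v_\ell+h_\ell\bar s_\ell-3h_\ell)_+\Big]+u_{n+1}+v_{n+1}.\tag{4}$$
The rectifiers displayed in (4) are called *taps*.

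- Cell $\ell$ is *blank* if $u_\ell,v_\ell\ge4h_\ell$.
- It *holds 1* if $u_\ell\le0$ and $3h_{\ell+1}\le v_\ell\le\delta_\ell$. It *holds 0* if the same is true with $u$ and $v$ exchanged.
- The tape is *at rest at cell $k$* if all earlier cells hold bits and $u_k=v_k=4h_k$.

The tape and its potential form a positive circuit of size $O(n)$. Whatever the control bits, both taps of a blank cell are on, and both taps of a cell holding a bit are off.

**Lemma 3.2.**

(a) *On the region where $u_\ell,v_\ell\ge0$ and $u_\ell+v_\ell\ge\delta_\ell$, all later cells are blank, and the terms of $\Psi$ with index greater than $\ell$ sum to $g_\ell(u_\ell+v_\ell)$ plus a constant.*

(b) *If $u_\ell\le0$, $\ v_\ell\le\delta_\ell$ and $u_{\ell+1},v_{\ell+1}\ge-h_{\ell+1}$, then cell $\ell$ holds 1 and $u_\ell,v_\ell\ge-h_\ell$. The symmetric statement holds for the bit 0.*

*Proof.* (a) By (3), both $u_{\ell+1}$ and $v_{\ell+1}$ are at least $\delta_\ell/2=4h_{\ell+1}$, and their sum is $(1+1/\gamma_\ell)(u_\ell+v_\ell)$ plus a constant. A blank cell again satisfies the hypothesis, and its taps are on. The claim follows by downward induction from the recursion for $g_\ell$.

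(b) We have $(v_\ell)_+=v_{\ell+1}+\delta_\ell/2\ge3h_{\ell+1}$ and
$$u_\ell=\gamma_\ell\,(u_{\ell+1}-\delta_\ell/2)+(\delta_\ell-v_\ell)\ge-\tfrac54\delta_\ell\ge-h_\ell.\qquad∎$$

**Lemma 3.3.** *Start from $u_1=v_1\ge4$ and follow the descent of $\Psi$, allowing the control bits to be changed at moments of rest. In finite time the tape is at rest at cells $1,2,\dots,n+1$ in turn. The passage from cell $k$ to cell $k+1$ has the following properties.*

(a) *Earlier cells keep their bits, later cells stay blank, and $u_1,v_1\ge-1$.*

(b) *Let $\xi$ be $u_k$ if $s_k=1$, and $v_k$ otherwise. Then $\xi$ decreases strictly from $4h_k$ to $0$, and at the end cell $k$ holds $s_k$.*

(c) *While $0<\xi<2h_k$, no rectifier in (3) or (4) has argument zero. If $k<n$, then $\xi$ is negative immediately after the passage.*

*Proof.* Suppose the tape is at rest at cell $k$. No coordinate increases from now on. As long as $u_k,v_k\ge0$, Lemma 3.2(b) therefore applies to $\ell=k-1,\dots,1$ in turn. It shows that these cells keep their bits and that $u_1,v_1\ge-1$.

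We claim that meanwhile, for all $\ell\le k$,
$$\|\nabla u_\ell\|=\|\nabla v_\ell\|=1,\qquad\nabla u_\ell\cdot\nabla v_\ell=\kappa_\ell.\tag{5}$$
This is clear for $\ell=1$. If it is true for a cell $\ell$ that holds a bit, then $\nabla u_{\ell+1}=(\nabla u_\ell+\nabla v_\ell)/\gamma_\ell$ is a unit vector, and $\nabla v_{\ell+1}$ equals either $\nabla u_\ell$ or $\nabla v_\ell$. In both cases their inner product is $(1+\kappa_\ell)/\gamma_\ell=\kappa_{\ell+1}$.

Now drop the index $k$. While $u,v>0$ and $u+v\ge\delta$, Lemma 3.2(a) gives $\nabla\Psi=A\nabla u+B\nabla v$. Here $A=g+1$ if the tap on $u$ is on and $A=g$ otherwise, and likewise for $B$. By (5),
$$\dot u=-(A+\kappa B),\qquad \dot v=-(\kappa A+B).$$
These equations do not involve the bits already written. By symmetry we may take $s_k=1$. There are then three stages.

1. Both taps are on, and $u=v$ falls from $4h$ to $3h$.
2. Only the tap on $u$ is on. Then $u$ falls from $3h$ to $2h$ at speed $1+(1+\kappa)g$, while $v-u$ grows at rate $1-\kappa$. At the end $v-u=\delta$.
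3. Both taps are off, and $u,v$ fall at equal speeds until $(u,v)=(0,\delta)$.

The conditions $u,v>0$ and $u+v\ge\delta$ hold up to the final instant. At that instant cell $k$ holds 1, and (3) gives $u_{k+1}=v_{k+1}=\delta/2=4h_{k+1}$. This proves (a) and (b). The motion of stage 1 also carries the starting point to the first rest.

For (c), consider stage 1 of the next passage. When $u_{k+1}$ and $v_{k+1}$ have both fallen by $e>0$, equation (3) gives $v_k=\delta_k-e$ and $u_k=-(\gamma_k-1)e<0$. So $\xi$ becomes negative at once, and it stays negative. The same applies to every earlier cell.

When $0<\xi<2h_k$, each earlier cell thus has one negative and one positive coordinate. Cell $k$ has coordinates $\xi$ and $\xi+\delta_k<3h_k$, and later cells are blank. So no coordinate vanishes, the taps up to cell $k$ have negative arguments, and the later taps have positive arguments. ∎

From here on, $P\ge8$ denotes a constant larger than every coordinate of the tape at $u_1=v_1=5$. The tape already settles the question of representation.

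**Theorem 3.4.** *There is a network with $O(2^{N/2})$ edges that represents every Boolean function of $N$ variables. The output of the correct class can be made exactly zero.*

*Proof.* Arrange the truth table in $R=2^{\lceil N/2\rceil}$ rows and $n=2^{\lfloor N/2\rfloor}$ columns. Indicators $e_i$ of the row and $e'_\ell$ of the column of $z$ take $O(R+n)$ gates (2). By Lemma 3.3 there is a point $(U_i,V_i)\in[1,6]^2$ such that the tape on $(U_i-2,V_i-2)$ holds row $i$. Feed a single tape with
$$u_1=\sum_i(U_i+8e_i-8)_+-2,\qquad v_1=\sum_i(V_i+8e_i-8)_+-2,\tag{6}$$
and put
$$x_1=\sum_{\ell=1}^n(u_\ell+Pe'_\ell-P)_+,\qquad x_0=\sum_{\ell=1}^n(v_\ell+Pe'_\ell-P)_+.$$
Only the selected row and column contribute, so $x_{f(z)}=0<x_{1-f(z)}$.

To turn this circuit into a network, add a constant to each internal affine unit to make it positive, and compensate in the units that read it. Each coefficient becomes a *relay*, a node with that weight and with one edge in and one edge out. Positive constants are drawn from $z_1+\bar z_1$, and negative constants become biases. The number of edges is $O(R+n)$, and only the biases $8-U_i$ and $8-V_i$ depend on $f$. ∎

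## 4. Table learning

A learner does not receive the entries of a row in order. We therefore let each row record the *names* of its true inputs as they arrive. In this section only the memory variables move, and all constants of the circuit are held fixed.

An *addressing* assigns to each input one of $R$ rows and a key in $\{0,1\}^r$, so that distinct inputs in a row have distinct keys. Suppose that a Boolean circuit with $M$ binary gates and depth $\Delta$ computes the key and the row indicators $e_1,\dots,e_R$. Given a capacity $K\ge1$, we build the *table circuit* as follows.

**Memory.** The memory is $m=(\tau,U_1,V_1,\dots,U_R,V_R)$, with initial value $m^0=(1,7,\dots,7)$. The variable $\tau$ drives two units that will be needed in Section 5,
$$\lambda=P\,(\tau)_+,\qquad \varphi=(\tau-1)_+.$$

**Tape.** We compute the addressing by (2), and feed a tape of length $n=Kr+1$ by (6). In both (2) and (6) we add $\lambda$ to the argument of every rectifier. The first $Kr$ cells are divided into $K$ consecutive *slots* of length $r$. In each slot the control bits are the key of the current input. The spare cell has $s_n=0$. The function to be descended is
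$$\Phi=\Psi+\tau+\sum_{i=1}^N(z_i+\bar z_i).$$
The last sum only serves to connect every literal to the outputs.

**Readout.** For each slot $a$, define the mismatch
$$\mu_a=\sum_{\ell\in\text{slot }a}\Big[(u_\ell+Ps_\ell-P+\lambda)_++(v_\ell+P\bar s_\ell-P+\lambda)_+\Big].\tag{7}$$
With $\zeta=h_{n+1}$, let
$$Y=\sum_a\mu_a,\qquad Y'=\sum_a(\mu_a-2\zeta)_++(2K-1)\zeta.$$
Predictions will be governed by the difference
$$\rho(m,z)=Y'-Y=\sum_a(2\zeta-\mu_a)_+-\zeta.\tag{8}$$

The circuit has size $O(N+M+R+Kr)$ and depth $O(\Delta+Kr)$. At $m^0$ we have $\lambda=P\ge8$, so the arguments in (2) and (6) are positive and $u_1=v_1\ge5$. All cells are then blank, the arguments in (7) are positive, and each $\mu_a$ exceeds $2\zeta$. Hence
$$\text{at }m^0,\text{ on every input, every rectifier other than }\varphi\text{ has a positive argument.}\tag{9}$$

**Lemma 4.1.** *Let $z^1,z^2,\dots$ be distinct inputs, at most $K$ in each row. There are times $0<t_j^-<t_j$ such that the following holds, where $m^j$ is obtained from $m^{j-1}$ by descending $\Phi(\cdot,z^j)$ for time $t_j$.*

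(a) *For $j\ge0$, $\ \rho(m^j,z)$ equals $\zeta$ if $z\in\{z^1,\dots,z^j\}$, and $-\zeta$ otherwise.*

(b) *In the $j$-th descent, $\rho(\cdot,z^j)\le-\zeta/2$ on $[0,t_j^-]$, and no rectifier has argument zero on $[t_j^-,t_j)$.*

(c) *If that descent is continued, the argument of some rectifier is positive before $t_j$ and negative after it.*

*Proof.* The first descent begins with a period in which $\tau$ falls from 1 to 0. As long as $U_i=V_i\ge6$ for all $i$, we have $u_1=v_1\ge4$, because $\lambda\ge0$ can only increase the values in (2) and (6). All cells are then blank and all taps are on. Thus $\Psi$ has equal derivatives in $u_1$ and $v_1$, and the equalities $U_i=V_i$ persist.

The only rectifier that reads $U_i$ also reads $\lambda$, so $\partial\Phi/\partial\tau\ge P\,\partial\Phi/\partial U_i$. Each $U_i$ therefore falls by at most $1/P$, and the period ends with $U_i=V_i\in[6,7]$. Throughout the period one of the two control values of each cell is at least 1. Hence $\mu_a\ge4\zeta$ and $\rho=-\zeta$. This includes the case $j=0$ of (a).

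From then on $\lambda=0$ and $\dot\tau=-1$. Only the pair $(U_i,V_i)$ of the addressed row moves, and $(u_1,v_1)=(U_i-2,V_i-2)$ follows Lemma 3.3. The bound $u_1,v_1\ge-1$ keeps the two rectifiers of this row in (6) on. Let $t_j$ be the time at which the key of $z^j$ has been written into the first blank slot of its row.

In (7), cell $\ell$ now contributes $(u_\ell)_+$ if $s_\ell=1$, and $(v_\ell)_+$ if $s_\ell=0$. This is zero when the cell holds $s_\ell$. It is at least $3\zeta$ when the cell is blank or holds the other bit. At $m^j$, therefore, $\mu_a=0$ if slot $a$ holds the key of $z$, and $\mu_a\ge3\zeta$ otherwise. No key is written twice in a row, so (8) gives (a).

During the $j$-th descent all slots have $\mu_a\ge3\zeta$ until the last cell of the current slot is reached. From then on that slot has $\mu_a=\xi$, in the notation of Lemma 3.3, and $\rho=(2\zeta-\xi)_+-\zeta$. Let $t_j^-$ be the time when $\xi=3\zeta/2$. This gives the first half of (b).

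On $[t_j^-,t_j)$ the arguments in the tape are nonzero by Lemma 3.3(c). Each argument in (7) is either a tape coordinate or negative, and no $\mu_a$ equals $2\zeta$. The arguments in (2) and (6) have magnitude at least $1/2$, and $\tau<0$. This completes (b). For (c) we take the rectifier $(\xi)_+$ in (3) and use Lemma 3.3(c) again, which applies because of the spare cell. ∎

## 5. Training from zero

In a network every bias starts at zero and is free to move, so the negative constants of the table circuit have to be learned too. We arrange for the first mistake to install all of them at once, in a very long step. SDA never raises a bias above the signal on its edge, which is why we need (9). Later steps are so much shorter that these biases hardly move again.

**Theorem 5.1.** *For an addressing as in Section 4 and any $K\ge1$, there is a network with $O(N+M+R+Kr)$ edges and depth $O(\Delta+Kr)$ that has the following property. Let $f$ have at most $K$ ones in each row, and run SDA from zero biases on any sequence of items $(z,f(z))$. Until the first item of class 0, the network predicts 1 everywhere. Afterwards it predicts 1 on the inputs of class 1 presented since that item, and 0 on all other inputs.*

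*In particular, the network learns $f$, no input is misclassified twice, and two passes through the inputs suffice.*

*Proof.* We use a large parameter $T$ and put $\eta=T^{-1/2}$. Within this proof, asymptotic notation refers to $T\to\infty$ with the table circuit fixed. The graph will not depend on $T$.

*Preparation.* Lemma 4.1 describes finitely many descents. Continue each for one extra unit of time, and choose a compact box $\mathcal B$ containing all of them in its interior. Shift every memory variable and every affine unit by a constant so that it is at least 1 on $\mathcal B$, compensating in the units that read it. Use the same shift for $Y$ and $Y'$. We keep the old names, since neither $\rho$ nor the descents have changed.

All units can now be regarded as rectifiers. Write the constant of unit $p$ as $C_p-\Theta$, with $C_p>0$ and a common $\Theta>0$. The intended outputs are
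$$X_0=\Phi+\eta\,(Y+Y')+\varphi,\qquad X_1=\Phi+2\eta\,Y,\tag{10}$$
so that $X_0-X_1=\eta\rho+\varphi$. Delete the units that have no path to $X_0$. They have no path to $X_1$ either.

For a unit or memory variable $p$, let $G_p$ be the sum, over all paths from $p$ to $X_0$, of the products of their coefficients. Then $0<G_p=O(1)$ and $G_\tau\ge1$. By (10), the corresponding sum for $X_1$ is at most $2G_p$. Let $G$ be the vector of these numbers for the memory variables, and put $m^*=m^0+TG$.

*Wiring.* Multiplying all input values by $T$ multiplies all biases, node values and step sizes of SDA by $T$, and changes nothing else. We may therefore suppose that the input nodes hold $Tz_i$ and $T\bar z_i$. Nodes of weight $1/T$ recover the literals and the constant $1=z_1+\bar z_1$. Every coefficient, and every $C_p$, becomes a relay. The output nodes have weight 1.

- For each unit $p$, its relays enter a node of weight $\sigma_p=\sqrt{G_p/(\Theta T)}$. A single *threshold edge* joins this node to a node of weight $1/\sigma_p$, which supplies the value of $p$.
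- For each memory variable $p$, the two input nodes of $z_1$ feed a node of weight $m_p^*/T^2$. A single *memory edge* joins this node to a node of weight $T$, which supplies the value of $p$. Here we set $\sigma_p=1/T$.

All other edges are *ordinary*, and for them we set $\sigma=1$. The size and depth are as claimed.

For each edge let $\beta=b/\sigma$. If the ordinary biases were zero, the network would compute the circuit with $\beta_p$ in place of $\Theta$ at unit $p$, and with memory
$$\tilde m_p=m_p^*-\beta_p,$$
provided $\tilde m\ge0$. Let $t$ be $T^2$ times the accumulated step size of SDA. While class $c$ is being trained, an active edge obeys
$$\frac{d\beta}{dt}=-\frac1{(\sigma T)^2}\,\frac{\partial x_c}{\partial\beta}.\tag{11}$$
The factor $(\sigma T)^{-2}$ is $1$ on memory edges, $\Theta/(G_pT)$ on threshold edges, and $T^{-2}$ on ordinary edges.

*Ordinary edges.* The weights $\sigma_p$ and $1/\sigma_p$ cancel along paths, and $m^*/T=O(1)$. So the outputs, memory values and unit arguments are $O(1)$-Lipschitz in all the $\beta$'s. By (11), ordinary biases are $O(1/T)$ for $t\le2T$, and they alter those quantities by $O(1/T)$.

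An ordinary edge that transmits a zero literal, or a unit that is off, carries exactly zero. One that transmits a value $x>0$ carries at least $\Omega(\eta)\,x-O(1/T)$. Thus for each fixed $\epsilon>0$ and large $T$,
$$\text{no event occurs while }\tilde m\ge1\text{ and all unit arguments have magnitude at least }\epsilon.\tag{12}$$

*The first mistake.* At zero biases, $\varphi\ge T$ while $Y,Y'=O(T)$. So $x_0>x_1$ on every input, and nothing happens until an item of class 0 arrives. For this item all edges are active except those carrying a zero literal. Until the first event, (11) gives exactly
$$\tilde m=m^0+(T-t)\,G,\qquad \beta_p=\Theta t/T\quad\text{on threshold edges}.$$
By (9) and monotonicity, all arguments other than that of $\varphi$ stay above a positive constant for $t\le T+o(1)$. As in (12), their edges cause no event in this range. The argument of $\varphi$ is
$$(T-t)(G_\tau+\Theta/T)+O(1/T),$$
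and $\varphi$ feeds only $x_0$, with coefficient 1. The first event therefore occurs at $t=T+O(1/T)$.

At this moment $\tilde m=m^0+O(1/T)$, and every threshold edge has $\beta_p=\Theta+O(1/T)$. So $x_0-x_1=-\eta\zeta+O(1/T)<0$ on every input, and SDA stops. The reset changes nothing after a single step.

*Drift of the thresholds.* Suppose the training that follows is all for class 1 and takes total time $O(1)$, with $\tilde m\in\mathcal B$. The induction below confirms this. By (11), each threshold grows at rate at most $2\Theta/T$, so it remains $\Theta+O(1/T)$. Resets preserve this estimate and the one for ordinary biases. They do not affect memory edges, which are active. Since $\tilde m$ only decreases, $\varphi$ remains $O(1/T)$. Hence, on every input,
$$(x_0-x_1)/\eta=\rho(\tilde m,z)+o(1).\tag{13}$$
Moreover, let $F$ denote $x_1$ as a function of the memory, with the other biases frozen at their current values. Then
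$$F=\Phi(\cdot,z)+O(\eta)\quad\text{uniformly on }\mathcal B.\tag{14}$$
In particular $x_1>0$.

*Later mistakes.* We show by induction on $j$ that the next $j$ mistakes occur on distinct inputs $z^1,\dots,z^j$ of class 1, take time $O(1)$, and leave $\tilde m=m^j+o(1)$. The case $j=0$ was just proved.

Assume the claim for $j-1$. By (13) and Lemma 4.1(a), the network predicts 1 on $z^1,\dots,z^{j-1}$ and 0 elsewhere. The next mistake is therefore on a new input $z^j$ of class 1, and its row still has a blank slot.

Restart the time at zero, and let $m(t)$ be the descent of $\Phi(\cdot,z^j)$ from $m^{j-1}$. By (11) the network's memory obeys $d\tilde m/dt=-\nabla F(\tilde m)$. We compare the two by the usual contraction argument for convex flows (Brézis, 1973). From (1) and (14),
$$
\begin{aligned}
\frac12\frac{d}{dt}\|\tilde m-m\|^2&=\nabla F(\tilde m)\cdot(m-\tilde m)+\nabla\Phi(m)\cdot(\tilde m-m)\\
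&\le F(m)-F(\tilde m)+\Phi(\tilde m)-\Phi(m)=O(\eta).
\end{aligned}
$$
Thus $\tilde m(t)=m(t)+o(1)$ uniformly, for as long as SDA runs and $t\le t_j+1$. In particular $\tilde m$ stays in $\mathcal B$.

Fix $0<\epsilon<\min(1,t_j-t_j^-)$ so small that $\rho(m(t),z^j)>\zeta/2$ for $|t-t_j|\le\epsilon$. For large $T$ we have the following.

1. SDA does not stop on $[0,t_j^-]$. The item is still misclassified there, by (13) and Lemma 4.1(b).
2. It does not stop on $[t_j^-,t_j-\epsilon]$. On this compact interval all arguments are bounded away from zero by Lemma 4.1(b), so (12) excludes an event.
3. By Lemma 4.1(c), some threshold edge cannot stay active throughout $[t_j-\epsilon,t_j+\epsilon]$, although it is active at the start. At the first event in this interval (13) gives $x_1<x_0$, and SDA stops.

Since $\epsilon$ can be arbitrarily small, SDA stops at time $t_j+o(1)$ with $\tilde m=m^j+o(1)$. This completes the induction. There are only finitely many possible sequences of mistakes, over all $f$, so one finite $T$ serves for all of them. ∎

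## 6. Smallest networks

It remains to choose the addressing. For arbitrary functions we simply split the variables.

**Theorem 6.1.** *The least number of edges in a network that learns every Boolean function of $N$ variables is at least $2^{N/2-1}$ and at most $O(\sqrt N\,2^{N/2})$.*

*There is also a constant $C$ such that, for $C\log N\le L\le2^{N/2}$, the least number among networks of depth at most $L$ is $\Omega(2^N/(NL))$ and $O(2^N\log L/L)$. The networks giving both upper bounds never misclassify an input twice.*

*Proof.* The lower bounds are Theorem 2.1. For the upper bounds, let the key be the last $r$ variables, and let the other variables name the row. With $R=2^{N-r}$ and $K=2^r$, every function satisfies the hypothesis of Theorem 5.1. Decoding the two halves of the row name recursively gives $M=O(R)$ and $\Delta=O(\log N)$. The network has
$$O(2^{N-r}+r2^r)\ \text{ edges and depth }\ O(\log N+r2^r).$$
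For the first bound take $2^r$ within a factor 2 of $\sqrt{2^N/N}$. For the second take the largest $r$ for which this depth bound is at most $L$, so that $2^r=\Theta(L/\log L)$, and use $L\le2^N/L$. ∎

The factor $\sqrt N$ arises because each true input is recorded by its name, whereas a truth table needs only one bit per input. For sparse functions the names are needed in any case, and the gap closes.

**Theorem 6.2.** *Fix $\epsilon>0$, and let $N^4\le S\le2^{(1-\epsilon)N}$. There is a random network with $O(\sqrt{SN})$ edges that learns each fixed function with at most $S$ ones with probability $1-O(N^{-1/2})$, making at most $S+1$ mistakes. Any random network that represents each such function with probability at least $1/2$ must be allowed $\Omega(\sqrt{\epsilon SN})$ edges.*

*Proof.* Let the key be $z$ itself, and let $R$ be the least power of two that is at least $\sqrt{SN}$. Choose a uniformly random polynomial of degree at most 3 over $\mathrm{GF}(2^N)$. The row of $z$ is named by the first $\log R$ bits of the polynomial's value at $z$. Rows are then uniform and four-wise independent (Wegman and Carter, 1981), and $M=O(N^2+R)=O(R)$.

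Put $\nu=S/R\ge1$ and $K=\lceil2\nu\rceil$, so that $Kr=O(\sqrt{SN})$. The number of ones in a given row has mean at most $\nu$ and fourth central moment at most $\nu+3\nu^2$. It therefore exceeds $K$ with probability at most $4/\nu^2$. The probability that any row overflows is at most
$$4R^3/S^2\le32\sqrt{N^3/S}\le32/\sqrt N.$$
When no row overflows, Theorem 5.1 applies.

Conversely, there are $\binom{2^N}{S}\ge(2^N/S)^S\ge2^{\epsilon SN}$ functions with exactly $S$ ones. By averaging, some outcome of the random network represents at least half of them. Theorem 2.1 gives $4|E|^2\ge\epsilon SN-1$. ∎

## 7. Discussion

Elser et al. (2019) distinguish between what a deep rectified wire network can represent and what it can learn. For the class of all Boolean functions, the sizes needed for the two tasks differ by at most a factor $O(\sqrt N)$. Both are roughly the square root of the size needed at constant depth. Depth takes part in the training itself: the direction in which a new bit must be written depends on the bits already in its row, and back propagation through the folds supplies that direction.

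The construction marks a limit of the model and is not a practical design. Some of its cost is unavoidable. If biases are stored with $B$ bits each, then representing all functions requires $B|E|\ge2^N$, so any network of the size found here needs exponentially many bits of precision. We have also relied on weights of very different magnitudes. Our upper bounds do not cover the balanced weights or the sparse expander graphs used in the experiments of Elser et al.

Two further questions are left open. The first is whether the factor $\sqrt N$ in Theorem 6.1 can be removed. Our tapes retain the order in which the data arrived, and we do not know whether a small monotone learner can avoid doing so. The second is whether similar sizes are possible when SDA is replaced by the exact conservative update, which drives the correct output all the way to zero. Theorem 3.4 shows that representation is no obstacle there.
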